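\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{Minimum disparity estimation from family trees\\ with omitted births}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
A birth that is left out of a family tree takes all its descendants with it. We study the estimation of the offspring law of a supercritical controlled branching process when at most $\alpha$ births per recorded progenitor are omitted, in an arbitrary way. It is proved that the resulting uncertainty is, up to constants, a Hellinger ball of radius $\sqrt\alpha$. In smooth families the minimax asymptotic bias is therefore of order $\sqrt\alpha$, instead of the classical order $\alpha$. The leading term is also identified: the maximal bias of a smooth functional is $\sqrt\alpha$ times the standard deviation of its influence curve, times a factor that is periodic in $\log\alpha$ and common to all functionals. Efficiency and robustness thus become a single criterion, and the minimum Hellinger distance and negative exponential disparity estimators are optimal for it.
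\end{quotation}

\section{Introduction}

Branching processes are fitted to data such as cell genealogies and chains of infection, in which an individual enters the sample through its parent. In a controlled branching process (CBP), a random mechanism sets the number of progenitors of each generation (see Yanev (1975)). When the family tree is available, the offspring law is estimated by the empirical distribution of the family sizes, and a parametric model can be fitted to that distribution.

A robust way of doing so was proposed by Sriram and Vidyashankar (2000), who used the Hellinger distance for the Bienaym\'e--Galton--Watson process. Gonz\'alez, Minuesa and del Puerto (2015) treated CBPs and the general disparities of Lindsay (1994). They proved that minimum disparity estimators (MDEs) are efficient, and examined their response to outliers and inliers. A Bayesian counterpart is given in Gonz\'alez, Minuesa, del Puerto and Vidyashankar (2018), and qualitative robustness is studied in Schuhmacher, Sturm and Z\"ahle (2014). In these papers contamination means a change of the offspring law, so that it acts on each family separately. Incomplete observation has been considered under specified random mechanisms (see de Saporta, G\'egout-Petit and Marsalle (2011) and Kvitkovi\v{c}ov\'a and Panaretos (2011)).

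However, a family size that is recorded too small has a second effect, which has no analogue for independent data. The child who was overlooked is not followed up, and so one wrong entry decides whether many correct entries belong to the sample. We ask how much bias a small proportion $\alpha$ of such omissions can cause, when nothing is assumed about which births are omitted, and whether MDEs are a good protection against it. We have not found this question in the literature.

For independent data, a proportion $\alpha$ of errors moves the empirical distribution by at most $\alpha$ in total variation. A bias of order $\alpha$ is then obtained by bounding the influence curve, at some cost in efficiency (see Huber (1964) and Hampel (1974); for recent work on this compromise see Roy, Basu, Ghosh and Basu (2026), and on the deletion of independent observations, Vallinayagam, Pensia and Jog (2026)). We show that both conclusions change for family trees. No estimator, even one using the shape of the tree, has minimax bias of smaller order than $\sqrt\alpha$. Moreover, among smooth functionals of the empirical offspring distribution, the leading term of the maximal bias is smallest precisely for the efficient ones.

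Several earlier ideas are used. Beran (1977) showed that the minimum Hellinger distance functional is optimal if the neighbourhoods of the model are postulated to be Hellinger balls, and Donoho and Liu (1988) proved a general principle of this kind for minimum distance functionals. Our contribution is to derive the Hellinger geometry from a count of wrong entries. The lower bound couples whole subtrees, in the way that batches of observations are coupled in Qiao and Valiant (2018). The upper bound has to deal with subtrees of all sizes at once, and leads to a recursion of the type studied by Collet, Eckmann, Glaser and Martin (1984) and Derrida and Retaux (2014). Adversaries acting on trees have also been considered for a different problem, the reconstruction of the label of the root (see Moitra, Perry and Wein (2016) and Hopkins and Li (2024)).

Section 2 describes the process and the contamination. Section 3 gives the order of the minimax bias. Section 4 gives the leading term for smooth functionals and the optimality of MDEs. An example is worked out in Section 5, and Section 6 has some closing comments. All proofs are collected in the Appendix.

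\section{The probability model}

Consider the CBP
\[
Z_0=N\ge1,\qquad Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad \phi_n(k)=\sum_{i=1}^k\xi_{ni},
\]
where the $X_{nj}$ and the $\xi_{ni}$ are mutually independent copies of variables $X$ and $\xi$ with values in $\N_0$. The offspring distribution is $p_k=P[X=k]$, and we write $m=E[X]$ and $\tau=E[\xi]$. The control is taken to be additive so that each individual has a lineage of its own. This covers the Bienaym\'e--Galton--Watson process and the usual binomial, Poisson and negative binomial controls.

Thus an individual $u$ carries $\xi_u$ progenitors, with family sizes $X_{u,1},\dots,X_{u,\xi_u}$, and is the parent of $D_u=\sum_jX_{u,j}$ individuals. Its generation is denoted by $|u|$. The individuals form a Galton--Watson forest with offspring variable $D$. We assume throughout:

\begin{itemize}
\item[(A1)] $X$ and $\xi$ have finite variances, and $\mu=E[D]=\tau m>1$.
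\end{itemize}

Then $Z_n\mu^{-n}$ converges a.s., and the limit is positive on $\cS=\{Z_n\to\infty\}$. We denote by $W$ this limit when $N=1$, so that $E[W]=1$, and we put $\Delta_*=\tau/(\mu-1)$.

A \emph{record} of length $n$ is a set $R$ of individuals of generations $0,\dots,n$ which contains the ancestors, and the parent of each of its other members. An \emph{omission} is an individual of generation at most $n$ which is not in $R$ but whose parent is. Let $K(R)$ be the number of omissions. The \emph{recorded progenitors} are those carried by the members of $R$ in generations $0,\dots,n-1$, and $\Delta(R)$ is their number. The statistician observes the family tree formed by $R$ and these progenitors, with no indication of where the omissions are. The records with level of contamination $\alpha>0$ are
\[
\cR_n(\alpha)=\{R:\ R\text{ meets generation }n\text{ and }K(R)\le\alpha\Delta(R)\}.
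\]
Each of them satisfies $\Delta(R)\ge n$.

Let $\hat p(R)$ be the empirical distribution of the numbers of recorded children of the recorded progenitors. Without omissions, it is the nonparametric maximum likelihood estimator of $p$. Let $\check p(R)$ be the empirical distribution of the true family sizes of the same progenitors. The two differ by at most $2\alpha$ in $l_1$, and the proofs use only that
\begin{equation}\label{eq:check}
\|\hat p(R)-\check p(R)\|_1\le4\alpha,\qquad R\in\cR_n(\alpha).
\end{equation}

When $p=p(\theta)$ belongs to a family $\{p(\theta):\theta\in\Theta\}$, $\Theta\subseteq\R$, an estimator $\tilde\theta$ is any sequence of functions $\tilde\theta_n$ of the observed tree. Its \emph{maximal asymptotic bias} is
\[
B(\tilde\theta,\theta,\alpha)=\operatorname*{ess\,sup}_{\cS}\ \limsup_{n\to\infty}\ \max_{R\in\cR_n(\alpha)}|\tilde\theta_n(R)-\theta|.
\]
Finally, $\Gamma$ is the set of probability distributions on $\N_0$, $\langle f,q\rangle=\sum_kf(k)q_k$, and $HD(q,p)=\|q^{1/2}-p^{1/2}\|_2^2$ is the squared Hellinger distance.

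\begin{remark}
(i) The level $\alpha$ bounds the proportion of wrong entries in the data. The descendants of an omitted child are not counted, since they produce no entries. As in the usual worst-case definitions of robustness, the position of the errors may depend on the whole tree.

(ii) Because of the slack in \eqref{eq:check}, all the results remain true if, in addition, up to $\alpha\Delta(R)$ of the values entering $\hat p(R)$ may be replaced by arbitrary outliers.
\end{remark}

\section{Minimax bias}

If the omissions were confined to the last generation, no lineage would be lost, and $\hat p(R)$ would stay asymptotically within $2\alpha$ of $p$ in $l_1$. In general the following bound holds.

\begin{theorem}\label{thm:upper}
Under (A1) there is a constant $C_1$ such that, for every $\alpha>0$,
\[
\limsup_{n\to\infty}\ \max_{R\in\cR_n(\alpha)}HD(\hat p(R),p)\le C_1\alpha\qquad\text{a.s. on }\cS.
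\]
\end{theorem}

Conversely, two laws at squared Hellinger distance of order $\alpha$ can produce the same data.

\begin{theorem}\label{thm:lower}
Under (A1) there are $c_1,\alpha_1>0$ with the following property. Let $\alpha\le\alpha_1$, and let $q\in\Gamma$ have mean at most $2m$ and satisfy $HD(q,p)\le c_1\alpha$. For each $n$, the family trees with offspring laws $p$ and $q$, and with the same control, can be coupled so that, with probability bounded away from zero as $n\to\infty$, each has a record in $\cR_n(\alpha)$ and the two observed trees are identical.
\end{theorem}

The proofs, given in the Appendix, show that $C_1$, $c_1$ and $\alpha_1$ depend only on the law of $\xi$, a positive lower bound for $\mu-1$ and an upper bound for $E[X^2]$. The minimax bias is therefore governed by the modulus
\[
\omega(t)=\sup\{|\theta-\theta'|:\ HD(p(\theta),p(\theta'))\le t\}.
\]
Let $\tilde\theta^{HD}$ be the minimum Hellinger distance estimator (MHDE), that is, a minimizer of $HD(\hat p(R),p(\theta))$.

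\begin{corollary}\label{cor:minimax}
Suppose that $\Theta$ is compact, each $p_k(\cdot)$ is continuous, $\inf_\theta\tau E_\theta[X]>1$ and $\sup_\theta E_\theta[X^2]<\infty$. Then, for all small $\alpha$,
\[
\tfrac12\,\omega(c_1\alpha)\le\inf_{\tilde\theta}\sup_{\theta\in\Theta}B(\tilde\theta,\theta,\alpha)\le\sup_{\theta\in\Theta}B(\tilde\theta^{HD},\theta,\alpha)\le\omega(5C_1\alpha),
\]
where the infimum is over all estimators.
\end{corollary}

\begin{remark}
If $\Theta$ is a compact interval and $p(\cdot)^{1/2}$ is injective, with a continuous nonvanishing derivative in $l_2$, then $\omega(t)$ is of order $\sqrt t$. The minimax bias is then of order $\sqrt\alpha$, and the MHDE attains this order without knowledge of $\alpha$.
\end{remark}

\section{Efficiency and robustness}

To compare estimators whose biases have the same order we need the leading constant. For this we assume:

\begin{itemize}
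\item[(A2)] $X$ is not constant, and $E[e^{tX}]+E[e^{t\xi}]<\infty$ for some $t>0$.
\end{itemize}

A functional $T:\Gamma\to\R$ is \emph{Hellinger differentiable} at $p$, with influence curve $\psi$, if $E[\psi(X)]=0$, $\sigma_T^2=E[\psi(X)^2]<\infty$ and, as $HD(q,p)\to0$,
\begin{equation}\label{eq:diff}
T(q)-T(p)=2\sum_k\psi(k)p_k^{1/2}(q_k^{1/2}-p_k^{1/2})+o\big(HD(q,p)^{1/2}\big).
\end{equation}

The constant comes from a Gaussian problem which does not involve $T$. Take the tree of one ancestor up to generation $h$. Give each individual of generation $h$, independently, a weight and a score distributed as $\Delta_*W$ and $(\Delta_*W)^{1/2}\cN$, where $\cN$ is standard normal and independent of $W$. A \emph{rule} is a random record of length $h$, which may depend on the tree, on the weights and scores, and on extra randomization. It may also be empty, which counts as one omission. Let $\Delta$ and $\Psi$ be its total weight and total score, and define
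\begin{equation}\label{eq:Lambda}
\beta_G(\alpha)=\sup\Big\{\frac{E[\Psi]}{E[\Delta]}:\ E[K]\le\alpha E[\Delta]\Big\},\qquad
\Lambda(\alpha)=\lim_{j\to\infty}\frac{\beta_G(\alpha\mu^{-j})}{(\alpha\mu^{-j})^{1/2}},
\end{equation}
where the supremum is over all $h\ge0$ and all rules.

\begin{theorem}\label{thm:exact}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] The limit in \eqref{eq:Lambda} exists and is finite. The function $\Lambda$ is continuous, $\Lambda(\mu\alpha)=\Lambda(\alpha)$, and $\Lambda\ge\mu^{-1/4}(2/\pi)^{1/2}E[W^{1/2}]$.
\item[(ii)] Let $T$ be Hellinger differentiable at $p$ and let $\eta>0$. For all small $\alpha$, a.s. on $\cS$,
\[
\limsup_{n\to\infty}\Big|\max_{R\in\cR_n(\alpha)}\{T(\hat p(R))-T(p)\}-\Lambda(\alpha)\,\sigma_T\sqrt\alpha\Big|\le\eta\sqrt\alpha .
\]
\end{enumerate}
\end{theorem}

The theorem applies equally to $-T$. Hence, although an omission can only reduce a recorded family size, the largest upward and downward biases agree to first order.

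We now turn to MDEs. Let $p=p(\theta_0)$ and $s(\theta)=p(\theta)^{1/2}$. The disparity generated by a convex function $G$ is
\[
\rho(q,\theta)=\sum_kG\Big(\frac{q_k}{p_k(\theta)}-1\Big)p_k(\theta),
\]
where the terms with $p_k(\theta)=0$ are defined by continuity. Its residual adjustment function is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$. Let $T^\rho(q)$ be any minimizer of $\rho(q,\cdot)$, with an arbitrary value when there is none. We identify a functional $T$ with the estimator $T(\hat p(R))$, and we assume:

\begin{itemize}
\item[(A3)] $\theta_0$ is interior to $\Theta$. The map $s(\cdot)$ is continuous in $l_2$ and differentiable at $\theta_0$, with $I(\theta_0)=4\|s'(\theta_0)\|_2^2>0$. For every $\epsilon>0$, $\inf_{|\theta-\theta_0|>\epsilon}HD(p(\theta),p)>0$.
\item[(A4)] $G$ is convex and continuous on $[-1,\infty)$, twice continuously differentiable on $(-1,\infty)$, and standardized by $G(0)=G'(0)=0$, $G''(0)=1$. Moreover, $A(\delta)=O(\delta^{1/2})$ as $\delta\to\infty$.
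\end{itemize}

Condition (A4) holds for the Hellinger distance, $G(\delta)=2[(1+\delta)^{1/2}-1]^2$. It also holds for $G(\delta)=e^{-\delta}-1+\delta$, which gives the minimum negative exponential disparity estimator (MNEDE).

\begin{theorem}\label{thm:mde}
Assume (A1)--(A4).
\begin{enumerate}
\item[(i)] As $\alpha\to0$,
\[
B(T^\rho,\theta_0,\alpha)=(1+o(1))\,\Lambda(\alpha)\sqrt{\alpha/I(\theta_0)}.
\]
\item[(ii)] If $T$ is Hellinger differentiable at $p$ and $T(p(\theta))=\theta$ near $\theta_0$, then
\[
\lim_{\alpha\to0}\frac{B(T,\theta_0,\alpha)}{B(T^\rho,\theta_0,\alpha)}=\sigma_T\,I(\theta_0)^{1/2}\ge1.
\]
Equality holds if and only if $T$ has the efficient influence curve, that is, $\psi(k)=p_k'(\theta_0)/(I(\theta_0)p_k)$ whenever $p_k>0$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:exact} and \ref{thm:mde} are proved in the Appendix.

\section{Example}

Take the process simulated by Gonz\'alez, Minuesa and del Puerto (2015), in which $X$ is Poisson with mean $\theta_0=7$ and $\xi$ is Poisson with mean $0.3$. Here $\mu=2.1$, $Var[D]=16.8$ and $I(\theta_0)=1/7$. By H\"older's inequality,
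\[
E[W^{1/2}]\ge E[W^2]^{-1/2}=\Big(1+\frac{Var[D]}{\mu^2-\mu}\Big)^{-1/2}>0.3476,
\]
so $\Lambda>0.23$. The MHDE and the MNEDE have the same leading bias, $\Lambda(\alpha)\sqrt{7\alpha}>0.6\sqrt\alpha$. With one omission per $10^4$ recorded progenitors this term exceeds $0.006$. The same level of omissions, confined to the last generation, changes the recorded mean by at most $0.0001$.

Consider also the estimator of median type which matches the observed and theoretical frequencies of $\{X\le6\}$. Its influence curve is bounded, so under ordinary gross errors its bias is $O(\alpha)$. With $F=P[X\le6]\approx0.4497$, it has $\sigma_T^2=F(1-F)/p_6^2\approx11.15$. By Theorem \ref{thm:mde}, as $\alpha\to0$ its maximal bias under omissions is about $26\%$ larger than that of the two MDEs.

\section{Concluding remark}

For a family tree with omitted births, Hellinger neighbourhoods arise from the way the data are collected. This gives a reason for using MDEs that is specific to branching data: their efficiency is what makes their maximal bias smallest.

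The results concern additive controls and a bound on the total number of omissions. Optimality among all estimators has been proved up to a constant factor, and with the exact constant among Hellinger differentiable functionals. The records used in Theorem \ref{thm:lower} may contain a vanishing proportion of the true population. The bias in Theorem \ref{thm:exact}, on the other hand, is approached with omissions in a bounded number of final generations. We do not know whether $\Lambda$ is constant, or whether (A2) can be weakened.

\section*{Appendix}

The upper bounds rest on the following lemma. Consider a Galton--Watson tree with one ancestor, $E[D]=\mu>1$ and $E[D^2]\le M$. Let the pairs $(D_u,g_u)$ be i.i.d., where the real mark $g_u$ may depend on $D_u$. Let the variables $Y_u$ be i.i.d. and independent of these pairs. For $c>0$ put
\[
V_h=\max_R\Big\{\sum_{u\in R,\,|u|<h}g_u+\sum_{u\in R,\,|u|=h}Y_u-cK(R)\Big\},\qquad U_h=\max(V_h,-c),
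\]
where $R$ runs over the nonempty records of length $h$. Each child of the ancestor is either kept or omitted, so
\begin{equation}\label{eq:rec}
V_0=Y,\qquad V_h\stackrel{d}{=}g+\sum_{i=1}^DU_{h-1}^{(i)},
\end{equation}
where the $U^{(i)}_{h-1}$ are i.i.d. copies of $U_{h-1}$, independent of $(D,g)$.

\begin{lemma}\label{lem:key}
Let $J\ge1$ and $\kappa=(\mu-1)/8$. There are $c_0,\zeta_0>0$, depending only on $J$, $M$ and a positive lower bound for $\mu-1$, with the following property. If $c=c_0$, $0<\zeta\le\zeta_0$ and
\[
E[e^Y]\le1-\zeta,\qquad E[e^g]\le1+\kappa\zeta,\qquad E[Y]\ge-J\zeta,\qquad E[g]\ge-J\zeta,
\]
then $E[e^{U_h}]\le1$ for every $h\ge0$.
\end{lemma}

\begin{proof}
Put $\nu=e^{-c}$, $J_1=J\mu/(\mu-1)$ and
\[
x_h=1-E[e^{U_h}],\qquad y_h=-E[U_h],\qquad d_h=x_h-\nu y_h .
\]
By \eqref{eq:rec}, $y_0\le J\zeta$ and $y_h\le J\zeta+\mu y_{h-1}$. Hence
\begin{equation}\label{eq:xy}
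x_h\le y_h\le J_1\zeta\mu^h .
\end{equation}
The inequality $((1-e^g)^+)^2\le2(e^g-1-g)$ and the Cauchy--Schwarz inequality give $E[(1-e^g)^+D]\le\gamma$, where $\gamma=(2M(J+\kappa)\zeta)^{1/2}$. For $x\in[0,1]$ we have $Dx-D^2x^2/2\le1-(1-x)^D\le Dx$, and therefore
\begin{equation}\label{eq:step}
1-E[e^g(1-x)^D]\ge\mu x-\tfrac12Mx^2-\gamma x-\kappa\zeta .
\end{equation}

The function $\Phi(z)=1-e^z+\nu z$ increases on $(-\infty,-c]$, so $d_h=E[\Phi(U_h)]\ge E[\Phi(V_h)]$. Thus $d_0\ge(1-\nu J)\zeta$. If $x_{h-1}\ge0$, then \eqref{eq:rec} and \eqref{eq:step} yield
\[
d_h\ge\mu d_{h-1}-\tfrac12Mx_{h-1}^2-\gamma x_{h-1}-(\kappa+\nu J)\zeta .
\]
Divide by $\zeta\mu^h$, use \eqref{eq:xy} and sum. As long as $x_0,\dots,x_{h-1}\ge0$, we obtain
\begin{equation}\label{eq:sum}
\frac{d_h}{\zeta\mu^h}\ge1-\frac18-\nu J_1-\frac{MJ_1^2\,\zeta\mu^{h-1}}{2(\mu-1)}-\gamma J_1h .
\end{equation}

Let $x_*=(\mu-1)/(8MJ_1^2)$, and let $h_*$ be the first $h$ with $\zeta\mu^h\ge2x_*$. Choose $c_0$ so that $\nu J_1\le1/8$ and $\nu\le(\mu-1)x_*/4$. Choose $\zeta_0<2x_*$ so that $\gamma J_1h_*\le1/8$ and $\gamma\le(\mu-1)/4$ for all $\zeta\le\zeta_0$. This is possible because $h_*=O(\log(1/\zeta))$.

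For $h\le h_*$ the right side of \eqref{eq:sum} is at least $1/2$. Moreover, since $d_h\le(1-\nu)y_h$, the inequality $d_h>0$ implies $y_h>0$, and then $x_h\ge d_h$. By induction, $x_h\ge\zeta\mu^h/2$ for $h\le h_*$. In particular $x_{h_*}\ge x_*$.

For larger $h$ we use $e^{U_h}\le e^{V_h}+\nu$. If $x_{h-1}\ge x_*$, then $E[e^{V_h}]\le E[e^g(1-x_*)^D]$, and \eqref{eq:step} gives
\[
x_h\ge\mu x_*-\tfrac12Mx_*^2-\gamma x_*-\kappa\zeta-\nu .
\]
Each of the four subtracted terms is at most $(\mu-1)x_*/4$, so $x_h\ge x_*$. Hence $x_h>0$ for every $h$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $r=P[\xi\ge1]$. Take $c_0$ and $\zeta_0$ from Lemma \ref{lem:key} with $J=4\tau/r$, and put $v_0=\min(1,\zeta_0)$. Let $f:\N_0\to[-1/2,1/2]$ and $v\in(0,v_0]$ satisfy $\langle f^2,p\rangle\le v$. Define $\psi=f-\langle f,p\rangle$ and
\[
g_u=\sum_{j=1}^{\xi_u}(\psi(X_{u,j})-2v).
\]
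Since $|\psi|\le1$, we have $E[e^{\psi(X)}]\le1+v\le e^v$. With $\zeta=rv/2$, it follows that $E[e^g]\le E[e^{-v\xi}]\le1-\zeta$ and $E[g]=-J\zeta$.

Apply Lemma \ref{lem:key} to each of the $N$ independent trees, with $h=n-1$ and with the marks $g_u$ of generation $n-1$ in the role of the $Y_u$. Omissions in generation $n$ only increase $K(R)$, so
\[
E\Big[\exp\max_R\big\{\Delta(R)\big(\langle f,\check p(R)-p\rangle-2v\big)-c_0K(R)\big\}\Big]\le1,
\]
where $R$ runs over the records of length $n$. By the Borel--Cantelli lemma, the maximum is a.s. eventually at most $2\log n$. Using $\Delta(R)\ge n$ and \eqref{eq:check}, we get, a.s. on $\cS$,
\begin{equation}\label{eq:test}
\limsup_{n\to\infty}\max_{R\in\cR_n(\alpha)}\langle f,\hat p(R)-p\rangle\le2v+(c_0+2)\alpha .
\end{equation}

Fix an outcome for which \eqref{eq:test} holds for all such pairs $(f,v)$ with $v$ rational and $f$ rational valued and eventually constant. Take records $R_i$ along which the upper limit in the theorem is attained. Passing to a subsequence, $\hat p(R_i)$ converges weakly to a probability $q$ on the compact space $\N_0\cup\{\infty\}$. Put $p_\infty=0$. By \eqref{eq:test} and bounded convergence,
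\[
\langle f,q-p\rangle\le2\langle f^2,p\rangle+(c_0+2)\alpha
\]
for every $f:\N_0\cup\{\infty\}\to[-1/2,1/2]$ with $\langle f^2,p\rangle<v_0$.

Choose $f=t(q-p)/(q+p)$, with $t=v_0^{1/2}/4$ and $0/0=0$, and let $L=\sum_{k\le\infty}(q_k-p_k)^2/(q_k+p_k)\le2$. Then $\langle f^2,p\rangle\le t^2L<v_0$, so $tL\le2t^2L+(c_0+2)\alpha$. As $t\le1/4$, this gives $L\le2(c_0+2)\alpha/t$. Finally, $\hat p(R_i)^{1/2}$ converges weakly in $l_2$, and so
\[
HD(\hat p(R_i),p)\to2-2\sum_k(p_kq_k)^{1/2}=\sum_{k\le\infty}(q_k^{1/2}-p_k^{1/2})^2\le L .
\]

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $H=HD(q,p)^{1/2}$. We shall take $c_1\le1$, so that $H\le\sqrt\alpha$. Let $h$ be the least integer with $\mu^h\ge35m/\alpha$. For small $\alpha$ we have $2\le\mu^h\le35m\mu/\alpha$. Call \emph{block} the family tree of one individual over $h$ generations.

We first couple two blocks. Let $r_j$ be the Hellinger affinity between the laws of the family tree of one individual over $j$ generations under $p$ and under $q$. Then $r_0=1$ and
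\[
r_j=E\Big[\Big(\sum_k(p_kq_k)^{1/2}r_{j-1}^k\Big)^{\xi}\Big].
\]
Since $1-y^k\le k(1-y)$ on $[0,1]$ and $\sum_kk(p_kq_k)^{1/2}\le m+E[X^2]^{1/2}H$,
\[
1-r_j\le\tfrac12\tau H^2+\big(\mu+\tau E[X^2]^{1/2}H\big)(1-r_{j-1}).
\]
As $hH\to0$ when $\alpha\to0$, it follows that $1-r_h\le\Delta_*H^2\mu^h$ for small $\alpha$. The total variation distance between the two laws of a block is thus at most $(2(1-r_h))^{1/2}\le(70\Delta_*m\mu c_1)^{1/2}$.

Under $p$, the number $\Delta$ of progenitors of a block has mean $\Delta_*(\mu^h-1)$. By Minkowski's inequality, $E[\Delta^2]\le C_0E[\Delta]^2$, with $C_0=E[\xi^2]E[W^2]/\tau^2$. Choose $c_1$ so that the two blocks can be coupled to differ with probability at most $1/(4C_0)$. Then, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:agree}
E[\Delta;\ \text{the blocks agree}]\ge\tfrac12E[\Delta]\ge\tfrac14\Delta_*\mu^h .
\end{equation}
Under $p$ a block reaches its last generation with probability at least $1/E[W^2]\ge1/C_0$. Hence, with positive probability, the blocks agree and reach that generation.

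We now couple the trees, for $n>h$. Declare the ancestors \emph{common}. A common individual of a generation before $n-h$ receives the same $\xi$ in both trees. Each of its progenitors receives family sizes $X\sim p$ and $X'\sim q$ with $P[X\ne X']\le H$. The first $\min(X,X')$ children are common. The others are omitted, and their descendants are generated independently. The numbers $\tilde Z_j$ of common individuals form a Galton--Watson process with finite variance and with mean
\[
\tilde\mu\ge\mu-\tau(E[X^2]H)^{1/2}\ge(1+\mu)/2
\]
for small $\alpha$. Each common individual of generation $n-h$ receives an independent pair of coupled blocks. If they agree, it is kept with its whole block, and otherwise it is omitted from both records. Both trees have the required laws, and the observed trees coincide.

On the survival set of $\tilde Z$, which has positive probability, the following statements fail with probability tending to zero, by the law of large numbers. First, some kept block reaches generation $n$. Second, by \eqref{eq:agree}, $\Delta(R)\ge\Delta_*\mu^h\tilde Z_{n-h}/5$. Third, in either tree every omission is a child of a common individual of a generation before $n-h$, and such an individual has at most $2\mu$ children on average, so
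\[
K(R)\le3\mu\sum_{j<n-h}\tilde Z_j\le\frac{7\mu}{\mu-1}\tilde Z_{n-h}.
\]
Here we used that $\sum_{j<k}\tilde Z_j/\tilde Z_k\to1/(\tilde\mu-1)\le2/(\mu-1)$. Together these bounds give $K(R)/\Delta(R)\le35m\mu^{-h}\le\alpha$.

\subsection*{Proof of Corollary \ref{cor:minimax}}

By the triangle inequality, $HD(p(\tilde\theta^{HD}),p(\theta))\le4HD(\hat p(R),p(\theta))$. The upper bound now follows from Theorem \ref{thm:upper}.

For the lower bound, let $HD(p(\theta),p(\theta'))\le c_1\alpha$. By the Cauchy--Schwarz inequality the two means differ by $O(\sqrt\alpha)$, uniformly, and both exceed $1/\tau$. So Theorem \ref{thm:lower} applies for small $\alpha$. On a common observed tree, any estimate is at distance at least $|\theta-\theta'|/2$ from one of the two parameters. Hence, under one of them, the event that some record in $\cR_n(\alpha)$ produces an error of this size has probability bounded away from zero along a subsequence. With positive probability this event occurs infinitely often, and in that case the process survives. The bias at that parameter is therefore at least $|\theta-\theta'|/2$.

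\subsection*{Proof of Theorem \ref{thm:exact}}

We place the statistical problem and the Gaussian problem in one framework. A \emph{scheme} gives each individual a centred score $f_u$ and a weight $w_u\ge0$, with the triples $(D_u,f_u,w_u)$ i.i.d. In the last generation of a record these are replaced by independent \emph{terminal} scores and weights. We write $\Psi(R)$ and $\Delta(R)$ for the total score and weight. Two kinds of scheme are used.

\begin{itemize}
\item Let $\psi$ be bounded, with $E[\psi(X)]=0$ and $E[\psi(X)^2]=1$. The \emph{$\psi$-scheme} has $f_u=\sum_j\psi(X_{u,j})$, $w_u=\xi_u$, and zero terminal values. Here $\Psi(R)=\Delta(R)\langle\psi,\check p(R)\rangle$.
\item The \emph{Gaussian scheme} has $f_u=w_u=0$, and the terminal values of Section 4.
\end{itemize}

Under (A2), $D$ has a finite exponential moment, and hence so has $W$ (see Athreya (1994)). The same is then true of the absolute values of all the scores and weights.

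Rules are defined as in Section 4. Put $\bar w=E[w_u]/(\mu-1)$, which is $\Delta_*$ in a $\psi$-scheme and $0$ in the Gaussian scheme, and let
\[
\beta(\alpha)=\sup\Big\{\frac{E[\Psi]}{E[\Delta]+\bar w}:\ E[K]\le\alpha(E[\Delta]+\bar w)\Big\}.
\]
This is $\beta_G$ in the Gaussian scheme. In the $\psi$-scheme we call it $\beta_\psi$, and $\beta_\psi\le\|\psi\|_\infty$.

Applying a rule independently to each child of the ancestor increases its length by one, and multiplies $E[\Psi]$, $E[\Delta]+\bar w$ and $E[K]$ by $\mu$. Two rules can thus be brought to a common length and then mixed. It follows that $\beta$ is concave. It is also nondecreasing, and $\beta(0)=0$.

For $a,c\ge0$, let $U_h(a,c)$ be the maximum of $\Psi-a\Delta-cK$ over the records of length $h$ of one ancestor, the empty one included. Then
\begin{equation}\label{eq:dual}
\beta(x)\le a+cx\ \text{ for all }x\ge0\quad\Longleftrightarrow\quad\sup_hE[U_h(a,c)]<\infty .
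\end{equation}
Indeed, the left side, applied to the maximizing rule, gives $E[U_h(a,c)]\le a\bar w$. If the left side fails, some rule has $E[\Psi]-a(E[\Delta]+\bar w)-cE[K]>0$, and each lengthening multiplies this quantity by $\mu$. We call $(a,c)$ \emph{admissible} when the conditions in \eqref{eq:dual} hold. If $\beta$ is finite, then for each $\alpha>0$ a supporting line provides an admissible pair with $a+c\alpha=\beta(\alpha)$.

\begin{lemma}\label{lem:limit}
For every $\alpha>0$, $\max_{R\in\cR_n(\alpha)}\langle\psi,\check p(R)\rangle\to\beta_\psi(\alpha)$ a.s. on $\cS$.
\end{lemma}

\begin{proof}
Take a rule of length $h$ with $E[K]<\alpha(E[\Delta]+\bar w)$. By mixing it, with arbitrarily small probability, with the rule that omits nobody, we may assume that it reaches generation $h$ with positive probability. Keep all the generations before $n-h$, and apply the rule independently to each individual of generation $n-h$.

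The resulting values of $\Psi$, $\Delta$ and $K$ have finite variances, and $Z_{n-h}$ grows geometrically on $\cS$. By Chebyshev's inequality and the Borel--Cantelli lemma, their averages converge to their expectations a.s. on $\cS$. In the same way, the record eventually meets generation $n$. The earlier generations contribute $(\bar w+o(1))Z_{n-h}$ to the weight and $o(Z_{n-h})$ to the score. Hence the record eventually belongs to $\cR_n(\alpha)$, and the lower limit is at least $E[\Psi]/(E[\Delta]+\bar w)$. Since $\beta_\psi$ is continuous on $(0,\infty)$, the lower limit is at least $\beta_\psi(\alpha)$.

For the converse, take an admissible pair with $a+c\alpha=\beta_\psi(\alpha)$, and write $U_h=U_h(a,c)$. Choose $k$ such that $\mu_1=E[D;\ \xi\le k,\ D\le k]>1$. Call an individual \emph{accessible} if all its strict ancestors have $\xi\le k$ and $D\le k$. By the Paley--Zygmund inequality, there is $\pi_0>0$ such that, for each $j$, generation $j$ contains at least $\mu_1^j/2$ accessible individuals with probability at least $\pi_0$.

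Let $k_1=k(\|\psi\|_\infty+a+c)$, and suppose that $y\ge jk_1$ and $P[U_h>y]\ge\mu_1^{-j}$. With probability at least $\pi_1=\pi_0(1-e^{-1/2})$, the subtree of some accessible individual of generation $j$ has $U_h>y$. Keeping only the path to this individual and the optimal record below it gives $U_{h+j}\ge y-jk_1$. As $U_{h+j}\ge-c$ always,
\[
a\bar w\ge E[U_{h+j}]\ge\pi_1(y-jk_1)-c .
\]
Consequently $P[U_h>jk_1+1+(a\bar w+c)/\pi_1]<\mu_1^{-j}$ for all $h$ and $j$. So $U_n=O(\log n)$ a.s., for each of the $N$ ancestors. Every $R\in\cR_n(\alpha)$ therefore satisfies $\langle\psi,\check p(R)\rangle\le a+c\alpha+O(n^{-1}\log n)$.
\end{proof}

Lemma \ref{lem:limit}, Theorem \ref{thm:upper} and \eqref{eq:check} show that $\beta_\psi(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$.

\begin{lemma}\label{lem:compare}
As $\alpha\to0$, $\beta_\psi(\alpha)=\beta_G(\alpha)+o(\sqrt\alpha)$.
\end{lemma}

\begin{proof}
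Number the two schemes 1 and 2, in either order. We prove that, if $\beta_2(\alpha)\le C\sqrt\alpha$ for small $\alpha$, then for each $\eta\in(0,1)$ and all small $\alpha$,
\begin{equation}\label{eq:compare}
\beta_1(\alpha)\le\beta_2(\alpha)+2\eta\sqrt\alpha .
\end{equation}
This suffices. Taking the $\psi$-scheme as scheme 2 gives $\beta_G(\alpha)=O(\sqrt\alpha)$, and the roles can then be exchanged.

\emph{Coupling of blocks.} Let $S_i$ and $\Delta_i$ be the total score and weight of a complete tree of length $\ell$ in scheme $i$, and let $L=\Delta_*\mu^\ell$. The two means $E[\Delta_i]$ are $L$ and $L-\Delta_*$, in some order. In the Gaussian scheme $L^{-1/2}S_i$ has exactly the law of $W^{1/2}\cN$, by the branching property of $W$.

In the $\psi$-scheme, list the progenitors generation by generation. Then $S_i=\sum_{j\le\Delta_i}\psi(X_j)$ for an i.i.d. sequence $(X_j)$, and $\Delta_i/L\to W$ a.s. as $\ell\to\infty$. By the mixing form of Donsker's theorem (see Billingsley (1968), Sections 16 and 17), the rescaled partial sums converge jointly with $W$ to a Brownian motion independent of $W$. Hence $L^{-1/2}S_i\to W^{1/2}\cN$ in distribution. The second moments also converge, because $E[S_i^2]=E[\Delta_i]$. By the quantile coupling of $S_1$ and $S_2$, the two marked trees of length $\ell$, which we call blocks, can be coupled so that
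\begin{equation}\label{eq:wass}
E[(S_1-S_2)^2]=o(L)\qquad\text{as }\ell\to\infty .
\end{equation}

\emph{The difference between the schemes.} Write $\epsilon=\sqrt\alpha$. Take $(a,c)$ admissible for scheme 2 with $a+c\alpha=\beta_2(\alpha)$, so that $0\le a\le C\epsilon$. Put $a'=a+\eta\epsilon$ and $c'=c+\eta/\epsilon$. Let $c_0$ be the constant of Lemma \ref{lem:key} for $J=4$, and let $t=c_0/\eta$.

Write the maximum of $\Psi-a'\Delta-c'K$ over the nonempty records of the first block as $S_1-a'\Delta_1+Q$. Let $\Xi$ be the sum of the absolute values of all the scores and weights in both blocks. For fixed $\ell$ it has a finite exponential moment. Once $a'\le1$, omissions gain at most $\Xi$ and each of them costs at least $\eta/\epsilon$, so $0\le Q\le\Xi\, I_{\{\Xi>\eta/\epsilon\}}$. Define
\[
Y=t\epsilon\,(S_1-a'\Delta_1+Q-S_2+a\Delta_2),\qquad
g=t\epsilon\,(f^{(1)}-a'w^{(1)}-f^{(2)}+aw^{(2)}),
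\]
where $(f^{(i)},w^{(i)})$ are the nonterminal score and weight of an individual in scheme $i$. One of these two pairs is zero.

For fixed $\ell$ and $\epsilon\to0$, we have $|Y|\le2t\epsilon\Xi$ and
\begin{align*}
E[Y]&=-c_0\epsilon^2(L+b)+o(\epsilon^2),\qquad\text{with }|b|\le\Delta_*(1+C/\eta),\\
E[e^Y]&=1+E[Y]+\tfrac12t^2\epsilon^2E[(S_1-S_2)^2]+o(\epsilon^2).
\end{align*}
Also $|E[g]|\le C'\epsilon^2$ and $E[e^g]\le1+C'\epsilon^2$ for small $\epsilon$, where $C'$ does not depend on $\ell$. In view of \eqref{eq:wass}, we can fix $\ell$ so large that, for all small $\epsilon$, the hypotheses of Lemma \ref{lem:key} hold with $J=4$ and $\zeta=c_0\epsilon^2L/2$. The variables $U_h$ of that lemma then satisfy $E[U_h]\le0$, by Jensen's inequality.

\emph{Conclusion.} Generate one tree up to generation $h$, with the nonterminal marks of both schemes. Attach an independent pair of coupled blocks to each individual of generation $h$. The first blocks complete a tree of length $h+\ell$ for scheme 1, and the second blocks complete one for scheme 2.

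Given a record $R_1$ of the former, let $R$ be its restriction to generations $0,\dots,h$. Let $R_2$ consist of $R$ and the complete second blocks of its members in generation $h$. Since $c_0/(t\epsilon)=c'-c$,
\begin{align*}
\Psi(R_1)-a'\Delta(R_1)-c'K(R_1)\le{}&\Psi(R_2)-a\Delta(R_2)-cK(R_2)\\
&+\frac1{t\epsilon}\Big\{\sum_{u\in R,\,|u|<h}g_u+\sum_{u\in R,\,|u|=h}Y_u-c_0K(R)\Big\}.
\end{align*}
This also holds for the empty record. Taking maxima and expectations, and using $E[U_h]\le0$, we see from \eqref{eq:dual} that $(a',c')$ is admissible for scheme 1. Thus $\beta_1(\alpha)\le a'+c'\alpha$, which is \eqref{eq:compare}.
\end{proof}

We can now prove the theorem.

\emph{(i)} Since $X$ is not constant, a $\psi$-scheme exists, and so $\beta_G(\alpha)=O(\sqrt\alpha)$. A Gaussian terminal pair $(f,w)$ has the law of $(\mu^{-1/2}\sum_{i\le D}f_i,\ \mu^{-1}\sum_{i\le D}w_i)$, where the $(f_i,w_i)$ are copies of it, independent of each other and of $D$. A rule of length $h$ can therefore be applied to a tree of length $h+1$, by aggregating the terminal values of siblings in this way and omitting nobody in the last generation. This multiplies $E[\Psi]$ by $\mu^{1/2}$ and $E[\Delta]$ by $\mu$, and leaves $E[K]$ unchanged. Hence $\beta_G(\alpha/\mu)\ge\mu^{-1/2}\beta_G(\alpha)$.

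The concave nondecreasing functions $\mu^{j/2}\beta_G(\alpha\mu^{-j})$ thus increase with $j$ to a finite limit $\sqrt\alpha\,\Lambda(\alpha)$. This limit is concave and nondecreasing, hence continuous, and $\Lambda(\mu\alpha)=\Lambda(\alpha)$. By Dini's theorem the convergence is uniform on $[1,\mu]$, so
\begin{equation}\label{eq:betaG}
\beta_G(\alpha)=(\Lambda(\alpha)+o(1))\sqrt\alpha\qquad\text{as }\alpha\to0 .
\end{equation}

The rule of length $0$ which omits the ancestor when $\cN<0$ has $E[K]=1/2$, $E[\Delta]=\Delta_*/2$ and $E[\Psi]=(\Delta_*/(2\pi))^{1/2}E[W^{1/2}]$. It gives $\Lambda(1/\Delta_*)\ge(2/\pi)^{1/2}E[W^{1/2}]$. Now $\sqrt\alpha\,\Lambda(\alpha)$ is nondecreasing, $\Lambda(\alpha)/\sqrt\alpha$ is nonincreasing by concavity, and every $\alpha$ is within a factor $\mu^{1/2}$ of $\mu^j/\Delta_*$ for some integer $j$. The stated lower bound follows.

\emph{(ii)} If $\sigma_T=0$, the result follows from \eqref{eq:diff} and Theorem \ref{thm:upper}. Otherwise we may assume $\sigma_T=1$. Given $\eta_1>0$, choose a bounded $\psi_1$, with mean $0$ and variance $1$ under $p$, such that $E[(\psi(X)-\psi_1(X))^2]\le\eta_1^2$. Let $H=HD(q,p)^{1/2}$. The identity $2p^{1/2}(q^{1/2}-p^{1/2})=q-p-(q^{1/2}-p^{1/2})^2$ and \eqref{eq:diff} give
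\[
|T(q)-T(p)-\langle\psi_1,q\rangle|\le2\eta_1H+\|\psi_1\|_\infty H^2+o(H).
\]
By Theorem \ref{thm:upper}, eventually $H^2\le2C_1\alpha$ for all $q=\hat p(R)$ with $R\in\cR_n(\alpha)$. By \eqref{eq:check}, Lemmas \ref{lem:limit} and \ref{lem:compare}, and \eqref{eq:betaG}, the upper limit in the statement is at most $2\eta_1(2C_1\alpha)^{1/2}+o(\sqrt\alpha)$, with a deterministic remainder. It remains to take $\eta_1$ small.

\subsection*{Proof of Theorem \ref{thm:mde}}

\emph{(i)} We show that $T^\rho$ is Hellinger differentiable. By (A4), $A(0)=0$ and $A'(0)=1$. By convexity, $A$ is bounded near $-1$, where we set $A(-1)=-G(-1)$. Hence
\[
\chi(z)=\frac{|A(z^2-1)-2(z-1)|}{|z-1|},\qquad\chi(1)=0,
\]
is bounded on $[0,\infty)$ and continuous at $1$. Let $F(x,y)=y^2G(x^2/y^2-1)-2(x-y)^2$. Then $F(x,x)=0$, and differentiation gives
\begin{equation}\label{eq:F}
|\partial_yF(x,y)|=2|x-y|\,\chi(x/y),\qquad y>0 .
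\end{equation}
With $x=q^{1/2}$ we have
\[
\rho(q,\theta)=2\|x-s(\theta)\|_2^2+\sum_kF(x_k,s_k(\theta)).
\]
By \eqref{eq:F}, $\rho(q,\cdot)$ is continuous and is at most a constant times $HD(q,p(\cdot))$. It is also at least a positive constant times $HD(q,p(\cdot))$, because convexity gives $G(\delta)\ge c\min(\delta^2,|\delta|)\ge c[(1+\delta)^{1/2}-1]^2$ for some $c>0$.

Write $s=s(\theta_0)$, $s'=s'(\theta_0)$, and let $H=\|x-s\|_2\to0$. If $\rho(q,\theta)\le\rho(q,\theta_0)$, then $\|s(\theta)-s\|_2=O(H)$, and (A3) gives $\theta-\theta_0=O(H)$. So for small $H$ a minimizer exists, and every minimizer is within $O(H)$ of $\theta_0$.

Let $\theta=\theta_0+t$ with $t=O(H)$, and let $\chi_k$ be the supremum of $\chi(x_k/y)$ over the positive $y$ between $s_k$ and $s_k(\theta)$, or $0$ if there is no such $y$. The $\chi_k$ are uniformly bounded, and $\chi_k\to0$ when $p_k>0$. When $p_k=0$, we have $s_k'=0$, since $\theta_0$ is an interior minimum of $s_k(\cdot)$. By (A3) and dominated convergence, $\sum_k\chi_k^2(s_k(\theta)-s_k)^2=o(H^2)$. Then \eqref{eq:F} and the Cauchy--Schwarz inequality give $\sum_k|F(x_k,s_k(\theta))-F(x_k,s_k)|=o(H^2)$. Therefore, uniformly for $t=O(H)$,
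\[
\rho(q,\theta_0+t)-\rho(q,\theta_0)=2t^2\|s'\|_2^2-4t\sum_ks_k'(x_k-s_k)+o(H^2).
\]
Comparing a minimizer with the vertex of this parabola, we obtain
\[
T^\rho(q)-\theta_0=\|s'\|_2^{-2}\sum_ks_k'(x_k-s_k)+o(H).
\]
This is \eqref{eq:diff} with $\psi(k)=2s_k'/(I(\theta_0)s_k)$ on the support of $p$, and this function has variance $1/I(\theta_0)$. The claim follows from Theorem \ref{thm:exact}, applied to $T^\rho$ and $-T^\rho$.

\emph{(ii)} The limit follows from (i) and Theorem \ref{thm:exact}, since $\Lambda$ is bounded away from zero. Taking $q=p(\theta)$ in \eqref{eq:diff} and letting $\theta\to\theta_0$ gives $2\sum_k\psi(k)s_ks_k'=1$. By the Cauchy--Schwarz inequality, $\sigma_T^2I(\theta_0)\ge1$, with equality if and only if $\psi(k)s_k=2s_k'/I(\theta_0)$ for all $k$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
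\item Athreya, K. B. (1994). Large deviation rates for branching processes I. Single type case. \emph{Ann. Appl. Probab.} 4, 779--790.
\item Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5, 445--463.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\item Collet, P., Eckmann, J.-P., Glaser, V. and Martin, A. (1984). Study of the iterations of a mapping associated to a spin glass model. \emph{Comm. Math. Phys.} 94, 353--370.
\item de Saporta, B., G\'egout-Petit, A. and Marsalle, L. (2011). Parameters estimation for asymmetric bifurcating autoregressive processes with missing data. \emph{Electron. J. Statist.} 5, 1313--1353.
\item Derrida, B. and Retaux, M. (2014). The depinning transition in presence of disorder: a toy model. \emph{J. Stat. Phys.} 156, 268--290.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
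\item Gonz\'alez, M., Minuesa, C. and del Puerto, I. (2015). Minimum disparity estimation in controlled branching processes. arXiv:1511.06400.
\item Gonz\'alez, M., Minuesa, C., del Puerto, I. and Vidyashankar, A. N. (2018). Robust estimation in controlled branching processes: Bayesian estimators via disparities. arXiv:1802.05917.
\item Hampel, F. R. (1974). The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.} 69, 383--393.
\item Hopkins, S. B. and Li, A. (2024). Adversarially-robust inference on trees via belief propagation. \emph{Proc. 37th Conference on Learning Theory}.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Kvitkovi\v{c}ov\'a, A. and Panaretos, V. M. (2011). Asymptotic inference for partially observed branching processes. \emph{Adv. Appl. Probab.} 43.
\item Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} 22, 1081--1114.
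\item Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? \emph{Proc. 48th ACM Symposium on Theory of Computing}.
\item Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. \emph{Proc. 9th Innovations in Theoretical Computer Science Conference}.
\item Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\item Schuhmacher, D., Sturm, A. and Z\"ahle, H. (2014). On qualitative robustness of the Lotka--Nagaev estimator for the offspring mean of a supercritical Galton--Watson process. arXiv:1409.4274.
\item Sriram, T. N. and Vidyashankar, A. N. (2000). Minimum Hellinger distance estimation for supercritical Galton--Watson processes. \emph{Statist. Probab. Lett.} 50, 331--342.
\item Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.
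\item Yanev, N. M. (1975). Conditions for degeneracy of $\varphi$-branching processes with random $\varphi$. \emph{Theory Probab. Appl.} 20, 421--428.
\end{list}}

\end{document}
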